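# The Sign Rule in Reinforcement Learning Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reinforcement learning trees can split a node along a linear combination of variables. The sizes of the coefficients come from variable importance, and their signs from marginal correlations. We ask what this sign rule does to the tree, and obtain three answers. First, it makes the tree consistent: with accurate importance estimates and small enough terminal nodes, the error tends to zero polynomially for every smooth function of $p_1$ strong variables. Sampling noise in the signs drives the proof, and the population version of the method can be inconsistent. Second, the exponent in this rate is exponentially small in $p_1$, and for two-variable cuts this cannot be avoided. For the sum of $2m$ variables with exact importances, terminal node size $n^\gamma$ gives consistency when $\gamma<(4/5)^{m-1}$ and inconsistency when $\gamma>(4/5)^{m-1}$. The size $n^{1/3}$ used in the original proposal therefore fails for twelve variables. Third, whatever the embedded model, the sign rule keeps the squared error of a tree above $n^{-1/2}$, up to logarithms, in monotone single-index models. Cuts along the index would give a typical squared error of order $n^{-2/3}$.

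*Keywords and phrases:* Reinforcement learning trees, oblique splits, variable importance, consistency, lower bounds.

## 1. Introduction

A tree that splits one variable at a time approximates a slanted level set by a staircase. Even for a linear function of $p_1$ variables, its squared error is then of order $n^{-2/(p_1+2)}$ at best; see Tan, Agarwal and Yu (2022) for honest trees. Splitting along linear combinations is an old remedy (Breiman et al., 1984; Breiman, 2001), but the search for a good combination is expensive.

Zhu, Zeng and Kosorok (2012, 2015) proposed a way around the search as part of their reinforcement learning trees (RLT). An embedded model scores the variables at each node. The $k$ best variables are combined, each weighted by its score and signed by its correlation with the response. This version, RLT$k$, did well in their experiments, and they recommend $k$ between 2 and 5. Their theory covers $k=1$. We know of no consistency result, positive or negative, for $k\ge2$.

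Later work on oblique trees does not cover this rule. Cattaneo, Chandak and Klusowski (2024) and Zhan, Liu and Xia (2022) study cuts that maximize the decrease in impurity, at least approximately or within a random set of variables. Dasgupta and Freund (2008) and O'Reilly and Tran (2024) use random directions. An RLT$k$ direction is neither optimized nor drawn at random. It depends on the shape of the node, which was itself made by earlier cuts. General results on data-dependent partitions (Nobel, 1996) control the estimation error, but leave open whether the nodes shrink.

Two known facts are relevant. Permutation importance evaluates a model away from the data when covariates are dependent, and then differs from the variance a variable explains (Gregorutti, Michel and Saint-Pierre, 2017; Hooker, Mentch and Zhou, 2021; Bénard, Da Veiga and Scornet, 2022). Also, a marginal correlation need not have the sign of the corresponding regression coefficient. An oblique tree meets both effects even with independent covariates, because its own cuts create dependence.

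We study this feedback. The central observation is that the sign rule does not allow a cut in a direction in which the node is already very thin. This eventually stops the tree from repeating a useless cut, which gives consistency. It acts so late that a fixed fraction of the remaining depth can be lost for each pair of variables, which gives the exponential loss. It also stops the tree from repeating a useful cut, which gives the single-index lower bound.

The failure we find differs from that of greedy trees on functions without marginal effects (Tan, Klusowski and Balasubramanian, 2024), since our example is linear. Noise-driven splits are usually a source of error (Xu, Cai and Tan, 2026), whereas here they are the source of consistency.

Section 2 gives the model and Section 3 the algorithm. Section 4 states the results, Section 5 tabulates the threshold, and Section 6 discusses their scope. The proofs are in Section 7.

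## 2. Statistical model

We observe $n$ independent copies of $(\mathbf X,Y)$, where $\mathbf X=(X^{(1)},\dots,X^{(p)})$ is uniform on $[0,1]^p$ and
$$Y=f(\mathbf X)+\epsilon,\qquad \epsilon\sim N(0,\sigma^2),\quad\sigma>0,$$
with $\epsilon$ independent of $\mathbf X$. The function $f$ depends on a set $\mathcal S$ of $p_1$ strong variables. As in the theory of Zhu, Zeng and Kosorok (2012), $p$ is fixed and one tree is grown on the full sample.

For a convex set $A$, let $|A|$ be its volume and $N_A$ the number of observations in it. Let $w_A(v)$ be the length of the range of $v^Tx$ over $A$, and let $\widehat C_A(v)$ be the sample covariance of $v^T\mathbf X$ and $Y$ in $A$, with divisor $N_A$. The coordinate vectors are $e_1,\dots,e_p$. Norms of functions are in $L^2([0,1]^p)$.

## 3. High-dimensional cuts

### 3.1. Tree construction

Fix $k\ge1$, $\alpha\in(0,1)$, $q\in(0,1/2)$ and $\gamma\in(0,1)$. Table 1 defines the estimator $\widehat f$. The scores may depend on the data, on the cuts above the node, and on auxiliary randomness. This allows any embedded model and any muting scheme. We take the random cut point to be uniform on the quantile scale.

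**Table 1.** *RLT$k$ at a node $A$, starting from $A=[0,1]^p$*

| Step | Action |
|---|---|
| 1 | If $N_A<n^\gamma$, make $A$ terminal and predict its mean response. |
| 2 | Otherwise obtain scores $\widehat{VI}_A(j)$, $1\le j\le p$. |
| 3 | Among the $k$ largest scores, select those that are positive and at least $\alpha$ times the maximum. If none is positive, select any one variable and give it score 1. |
| 4 | Put $\beta_j=\widehat{VI}_A(j)\operatorname{sign}\widehat C_A(e_j)$ for selected $j$ and $\beta_j=0$ otherwise. Scale $\beta$ to unit length. |
| 5 | Draw $U$ uniformly from $[q,1-q]$, cut at the sample $U$-quantile of $\beta^T\mathbf X$ in $A$, and repeat in both daughter nodes. |

### 3.2. Variable importance

Let $\mathbf X$ and $\mathbf X'$ be independent and uniform on $A$. Let $\mathbf X^{[j]}$ be $\mathbf X$ with its $j$th coordinate taken from $\mathbf X'$. The importance in Definition 3.1 of Zhu, Zeng and Kosorok (2012) is
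$$VI_A(j)=\sigma^{-2}E\big[(f(\mathbf X)-f(\mathbf X^{[j]}))^2\big].$$

### 3.3. The sign identity

Every nonzero entry of $\beta$ has size at least $\alpha/\sqrt k$, and Step 4 gives
$$\widehat C_A(\beta)=\sum_j|\beta_j|\,|\widehat C_A(e_j)|.\tag{3.1}$$
The left side is small when $A$ is thin in the direction $\beta$. No cancellation is possible on the right, and noise keeps each covariance there away from zero. All three theorems rest on this comparison.

## 4. Theoretical results

The first two theorems need accurate scores. The third needs no assumption on them.

**Assumption 4.1.** *For some $\eta\in(0,1/2)$, with probability tending to one,*
$$|\widehat{VI}_A(j)-VI_A(j)|\le N_A^{-\eta}$$
*for every internal node $A$ and every $j$.*

**Remark 4.2.** This is the counterpart for oblique nodes of inequality (7.10) of Zhu, Zeng and Kosorok (2012). Exact importances satisfy it for every $\eta$. It holds for some $\eta$ if $f$ is replaced in $VI_A$ by an estimate with a polynomial rate in the supremum norm. For linear $f$, Lemma 7.1 shows that it holds for every $\eta<1/2$ with the scores $2\widehat a_j^{\,2}\widehat{\operatorname{Var}}_A(X^{(j)})/\widehat\sigma^2$, where $\widehat a$ and $\widehat\sigma^2$ come from least squares on the full sample. A forest fitted only to the data in a thin node need not satisfy it, since $VI_A$ uses values of $f$ outside $A$.

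**Theorem 4.3.** *Suppose that $f$ has a Lipschitz gradient and Assumption 4.1 holds. There are constants $\theta_q\in(0,1)$ and $c_q>0$, depending only on $q$, such that for all $k$ and $\alpha$ and every $\gamma\le\theta_q^{\,p_1}$,*
$$\|\widehat f-f\|^2=O_p\big(n^{-c_q\eta\gamma/p_1}\big).$$

No lower bound on the strength of the strong variables is required. The restriction on $\gamma$ is severe, but the next theorem shows that a restriction of this form is necessary.

**Theorem 4.4.** *Let $k=2$ and $f(x)=x^{(1)}+\dots+x^{(2m)}$ with $m\ge2$. Suppose that Assumption 4.1 holds with $\eta>1/4$, and put $\rho=2/(2+\eta)$.*

a. *If $\gamma>\rho^{m-1}$, then $\|\widehat f-f\|$ is bounded away from zero in probability. The average of any number of independently randomized such trees, grown on the same sample, is also inconsistent.*

b. *For every $\gamma$, with probability tending to one, $\|\widehat f-f\|^2\ge n^{-\rho^{m-1}}(\log n)^{-37}$.*

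c. *If $\gamma<(4/5)^{m-1}$, then $\|\widehat f-f\|\to0$ in probability.*

*In particular, if Assumption 4.1 holds for every $\eta<1/2$, the critical value of $\gamma$ is exactly $(4/5)^{m-1}$.*

**Remark 4.5.** Fix $q$ and $\eta>1/4$. The two theorems show that the best exponent RLT2 can guarantee for smooth functions of $p_1$ variables is $e^{-\Theta(p_1)}$. On the same sum, RLT1 with exact importances always cuts the longest strong side. The strong sides stay comparable and the partition is independent of the noise. Hence $\gamma=2/(p_1+2)$ gives the exponent $2/(p_1+2)$.

For the last theorem, let $Z$ be an independent uniform point, and let $\mathcal E(Z)$ be the average of $(\widehat f-f)^2$ over the terminal node containing $Z$.

**Theorem 4.6.** *Let $f(x)=\varphi(a^Tx)$, where the unit vector $a$ has at least two nonzero entries and $\varphi'$ lies between two positive constants. For every choice of scores and all $k,\alpha,q,\gamma$,*
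$$P\big(\mathcal E(Z)\ge n^{-1/2}(\log n)^{-73}\big)\to1.$$
*Consequently $\|\widehat f-f\|^2\ge\frac12n^{-1/2}(\log n)^{-73}$ with probability tending to one.*

**Remark 4.7.** A tree that always cuts along $a$, with $\gamma=2/3$, has $\mathcal E(Z)=O_p(n^{-2/3})$. Theorem 4.6 applies even if all strong variables are selected with scores $|a_j|$, so that the cut is ideal whenever the signs are right. The loss is therefore due to the signs. When $p_1=2$, one-dimensional cuts already attain $n^{-1/2}$. In that case the bound is sharp, and no embedded model gains more than a logarithmic factor from combining variables.

The loss in Theorem 4.4 has an inexpensive repair. Fix $\tau\in(0,1)$, and let $j^*$ be the variable with the top score. The *guarded rule* uses $\beta$ if the sample standard deviation of $\beta^T\mathbf X$ in $A$ is at least $\tau$ times that of $X^{(j^*)}$. Otherwise it cuts along $e_{j^*}$.

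**Corollary 4.8.** *If $f$ has a Lipschitz gradient and Assumption 4.1 holds, then for every $\gamma\in(0,1)$ the guarded tree satisfies*
$$\|\widehat f-f\|^2=O_p\big(n^{-c_q\min(\eta\gamma,\,1-\gamma)/p_1^2}\big).$$

## 5. Numerical illustration

Table 2 evaluates the formulas for the sum of $p_1$ variables with exact importances. It does not report simulations. By Theorem 4.4(b), the critical $\gamma$ is also an upper bound on the exponent of RLT2.

**Table 2.** *The sum of $p_1$ variables*

| $p_1$ | 4 | 10 | 12 | 20 | 30 | 40 | 60 |
|---|---|---|---|---|---|---|---|
| Critical $\gamma$ for RLT2 | 0.800 | 0.410 | 0.328 | 0.134 | 0.044 | 0.014 | 0.0015 |
| RLT2 consistent at $\gamma=1/3$ | yes | yes | no | no | no | no | no |
| Exponent of tuned RLT1 | 0.333 | 0.167 | 0.143 | 0.091 | 0.063 | 0.048 | 0.032 |

## 6. Discussion

### 6.1. The source of the threshold

A cut along $x+y$ barely reduces the marginal variances of $x$ and $y$ once the node is a thin strip. Their importance stays high, and the tree repeats the cut. In a strip of width $w$ holding $N$ observations, the covariance of $x$ with the response is of order $w^2$, and its sampling error is of order $N^{-1/2}$. The signs change when $w\approx N^{-1/4}$. Since $N\approx nw$, only $n^{4/5}$ observations are left by then, and the next pair repeats the process. With population covariances and importances the signs never change, and the tree remains with one pair forever.

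### 6.2. Future research

The results are asymptotic and do not contradict the gains reported at small sample sizes. Theorem 4.6 concerns one tree, and we do not know whether averaging can beat it. Theorem 4.4 uses $k=2$, equal coefficients and Assumption 4.1. Whether a similar loss occurs for larger $k$, for generic coefficients, or for a forest refitted within each node remains open.

## 7. Appendix

Positive constants $c,C$ may depend on the fixed parameters, and $n$ is large. Almost surely no hyperplane contains more than $p$ observations. Each daughter therefore receives between $qN_A/2$ and $(1-q/2)N_A$ observations, and the depth is at most $L=O(\log n)$. A *cell* is the intersection of the cube with at most $L$ half-spaces. The *path* is the sequence of nodes containing $Z$.

A convex body in $\mathbb R^d$ contains the cones over each of its sections. Hence, for $\mathbf X$ uniform on it,
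$$v^T\mathbf X\text{ has density at most }d/w_A(v),\qquad \operatorname{Var}_A(v^T\mathbf X)\asymp w_A(v)^2.\tag{7.1}$$

Put $\Lambda=\log^2n$ and $\nu_A=\Lambda/\sqrt{N_A}$. We work on the event of Lemma 7.1. There, for every cell with $N_A\ge qn^\gamma/2$, every half-space $H$ and all vectors $u,v$,
$$N_A=(1+o(1))\,n|A|,\qquad\Big|\frac{N_{A\cap H}}{N_A}-\frac{|A\cap H|}{|A|}\Big|\le C\nu_A,\tag{7.2}$$
$$\big|(\widehat{\operatorname{Cov}}_A-\operatorname{Cov}_A)(u^T\mathbf X,v^T\mathbf X)\big|\le Cw_A(u)w_A(v)\nu_A,\tag{7.3}$$
$$|\bar\epsilon_A|\le\nu_A,\qquad|\widehat{\operatorname{Cov}}_A(v^T\mathbf X,\epsilon)|\le w_A(v)\nu_A,\tag{7.4}$$
where $\bar\epsilon_A$ is the mean noise in $A$. Writing $\operatorname{osc}_Af=\sup_Af-\inf_Af$, we obtain
$$|\widehat C_A(v)|\le w_A(v)(\operatorname{osc}_Af+\nu_A).\tag{7.5}$$

Call $A$ *$K$-regular* if
$$|\bar\epsilon_A|\ge\frac1{K^3\sqrt{N_A}}\qquad\text{and}\qquad|\widehat C_A(e_j)|\ge\frac{w_A(e_j)}{K^3\sqrt{N_A}}\quad\text{for all }j.\tag{7.6}$$
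We also work on the event of Lemma 7.2. There, all nodes of the path below the root are $K$-regular except with probability $CL/\sqrt K$.

Finally, let $f$ be as in Theorem 4.6, which includes the sum in Theorem 4.4. Then $\operatorname{Var}_Af\ge cw_A(a)^2$, and the sample and population means of $f$ in $A$ differ by at most $Cw_A(a)$. So the terminal node $A$ containing $Z$ satisfies
$$\mathcal E(Z)\ge c\max\{w_A(a)^2,\ \bar\epsilon_A^{\,2}\}.\tag{7.7}$$

### Proof of Theorem 4.3

**Step 1: oscillation implies importance.** Let $A$ be a node formed by cuts on strong variables only, viewed as a convex body in $\mathbb R^{p_1}$. We claim that
$$\operatorname{osc}_Af>\omega\quad\Longrightarrow\quad\max_jVI_A(j)\ge c\,\omega^{2p_1+6}.\tag{7.8}$$
By the mean value theorem there are $z\in A$ and $j$ with $|\partial_jf(z)|\,w_A(e_j)\ge\omega/p_1$. Both factors are bounded above, so both are at least $c\omega$.

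Let $A'=z+\lambda(A-z)$, where $\lambda$ is a small constant multiple of $\omega$. Since the gradient is Lipschitz, $\partial_jf$ has constant sign and size at least $c\omega$ on the smallest coordinate box containing $A'$. Both $\mathbf X$ and $\mathbf X'$ fall in $A'$ with probability $\lambda^{2p_1}$. Thus
$$VI_A(j)\ge c\,\lambda^{2p_1}\omega^2\lambda^2\operatorname{Var}_A(X^{(j)}),$$
and (7.1) gives (7.8).

**Step 2: cuts are not too thin.** Set $\omega=n^{-\eta\gamma/(4p_1+12)}$ and $K=n^{\gamma/24}$. Call an internal node *active* if $\operatorname{osc}_Af>\omega$. The ancestors of an active node are active.

The bound in (7.8) is $cn^{-\eta\gamma/2}$, while the score errors are at most $n^{-\eta\gamma}$. By induction from the root, every variable selected at an active node has $VI_A(j)\ge cn^{-\eta\gamma/2}$ and is therefore strong. Since $VI_A(j)\le Cw_A(e_j)^2$, it also has $w_A(e_j)\ge cn^{-\gamma/8}$. At a regular active node, (3.1), (7.5) and (7.6) now give
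$$w_A(\beta)\ge c\,n^{-\gamma/4}N_A^{-1/2}\ge4p_1/N_A.\tag{7.9}$$
At the root, $w_A(\beta)\ge1$, so the same bound holds.

**Step 3: two facts about neighborhoods.** Let $V_r(A)$ be the volume of the $r$-neighborhood of $A$ in $\mathbb R^{p_1}$. It does not increase along the path, and it is at least $cr^{p_1}$.

First, suppose that $w_A(\beta)\ge4p_1r$. The neighborhoods of the two daughters overlap only within a slab of width $2r$. By (7.1), this slab holds at most half the volume of the neighborhood of $A$. So one daughter has $V_r\le\frac34V_r(A)$. By (7.2), $Z$ enters that daughter with conditional probability at least $q/2$. By the Chernoff bound, the first $T$ such cuts on the path, if there are that many, multiply $V_r$ by at most
$$(3/4)^{qT/4},\quad\text{except with probability }e^{-qT/16}.\tag{7.10}$$

Second, John's (1948) theorem says that $A$ contains an ellipsoid and is contained in its dilation by the factor $p_1$. If the semi-axes are $a_i$, then $V_r(A)\asymp\prod_i\max(a_i,r)$. Since the $a_i$ are bounded,
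$$V_{\sqrt r}(A)\le C\,V_r(A)^{1/2}.\tag{7.11}$$

**Step 4: counting stages.** Put $r_i=n^{-2^{-i}}$ for $i\ge0$. Stage $i$ consists of the nodes of the path with $1/r_{i+1}<N_A\le1/r_i$. Let
$$\kappa=\frac{q\log(4/3)}{16\log(2/q)},\qquad I=\lfloor p_1/\kappa\rfloor+1,\qquad\theta_q=2^{-1-1/\kappa}.$$
Then $\gamma\le2^{-I}$, so all nodes in stages $0,\dots,I-1$ are internal. Stage $i$ has at least $\log(1/r_i)/(4\log(2/q))$ nodes.

Suppose that all these nodes are active and satisfy (7.9). By (7.10), stage $i$ multiplies $V_{r_i}$ by at most $Cr_i^\kappa$, except with probability $Cn^{-c_q\gamma}$. By induction and (7.11), $V_{r_i}\le Cr_i^{i\kappa}$ once stages $0,\dots,i-1$ are complete. For $i=I$ this contradicts $V_{r_I}\ge cr_I^{p_1}$.

Hence, on the events of Assumption 4.1 and the two lemmas, the terminal node containing $Z$ has oscillation above $\omega$ with probability at most $C(Ln^{-\gamma/48}+n^{-c_q\gamma})$. On any terminal node, $|\widehat f-f|\le\operatorname{osc}_Af+\nu_A$. Markov's inequality gives
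$$\|\widehat f-f\|^2=O_p\big(\omega^2+Ln^{-\gamma/48}+n^{-c_q\gamma}+\Lambda^2n^{-\gamma}\big),$$
which proves the theorem. ∎

### Proof of Corollary 4.8

Take $\omega=n^{-b}$ with
$$b=\min\Big\{\frac{\eta\gamma}{4p_1+12},\ \frac{\kappa(1-\gamma)}{p_1(p_1+3)}\Big\}.$$
As in Step 2, active nodes select only strong variables, and $w_A(e_{j^*})\ge c\omega^{p_1+3}$. By the guard, (7.1) and (7.3), the width in the direction of the cut is at least $4p_1r$ for a fixed $r\asymp\omega^{p_1+3}$.

The path has at least $(1-\gamma)\log n/\log(2/q)$ internal nodes. If all are active, (7.10) gives $V_r\le Cn^{-4\kappa(1-\gamma)}$ at its end, except with probability $Cn^{-c_q(1-\gamma)}$. This contradicts $V_r\ge cr^{p_1}\ge cn^{-\kappa(1-\gamma)}$. We conclude as before. ∎

### Proof of Theorem 4.4

Here $VI_A(j)=2\operatorname{Var}_A(X^{(j)})/\sigma^2$ for strong $j$. Take $K=\log^6n$. For a pair of variables $(x,y)$ write $s=x+y$ and $t=x-y$. The unit square becomes
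$$D=\{(s,t):|t|\le\min(s,2-s)\}.$$
Call a cut on the pair *parallel* if its two signs agree, and *transversal* otherwise.

**Step 1: a limit process.** A *draw* is an independent pair $(U,W)$, uniform on $[q,1-q]\times[0,1]$. It cuts an interval at relative position $U$, and keeps the lower part if $W\le U$ and the upper part otherwise.

Apply a sequence of draws to the quantile scale of $s$. This gives nested strips $D=D_0\supset D_1\supset\cdots$. They shrink to a line $s=s_\infty$, where $s_\infty$ has the law of $x+y$. Therefore
$$v_l:=\operatorname{Var}_{D_l}(x)\longrightarrow v_\infty:=\min(s_\infty,2-s_\infty)^2/12>0.$$
Let $F_1,F_2,\dots$ be the fractions kept by a second sequence of draws, and put
$$\mathcal V=\{v_l:1\le l\le\infty\}\cup\{v_\infty F_1^2\cdots F_h^2:h\ge1\}.$$

Each listed element has a law without atoms. This is clear for $v_\infty$ and its multiples. For $v_l$, fix the lower end of the strip and let $u$ be its upper end. On each side of $u=1$, the variance is given by a rational function of $u$. That function is asymptotic to $u^2/18$ at infinity, so it is not constant. The case of a moving lower end is symmetric.

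Take $m$ independent copies of this construction. Almost surely the sets $\mathcal V_i$ are disjoint and avoid $1/12$, and each $\mathcal V_i\cup\{0\}$ is compact. Given $\xi>0$, we can therefore choose constants $d,d'>0$ and $l_0\ge1$ such that, with probability at least $1-\xi$, the following hold in every copy:

- $v_l\ge d$ for all $l\ge0$;
- every element of $\mathcal V_i$ that is at least $d/2$ has distance at least $4d'$ from $1/12$ and from the other sets;
- $|v_l-v_\infty|\le d'$ for $l\ge l_0$.

We work on this event. Constants may now depend on $\xi$. The $o(1)$ terms below are uniform along the path and tend to zero in probability.

**Step 2: coupling.** Number the pairs in the order in which the path first uses them. For each parallel cut on pair $i$, use the next draw of its first sequence. For each transversal cut, use the next draw of its second sequence.

Orient each cut by increasing $s$ or $t$, respectively; reversing $\beta$ only replaces $U$ by $1-U$. Send $Z$ to the lower daughter when $W$ is at most its volume fraction, which is $U+o(1)$ by (7.2). The direction is chosen before the draw is used, so the path has the correct law.

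We follow the path until it ends or all $m$ pairs have had a transversal cut. We prove the following by induction, with $N$ the current sample size.

(i) The node is a product of unit intervals for the unused variables and planar sets for the used pairs. Each planar set is the part of $D$ lying in the half-planes of its transversal cuts and in a strip
$$b_-+\delta_-t\le s\le b_++\delta_+t,\qquad0\le b_-<b_+\le2.$$
Its *width* $w=b_+-b_-$ and *tilt* $\delta=\max(|\delta_-|,|\delta_+|,|\delta_-+\delta_+|)$ satisfy $\delta\le n^{-c}w$. The transversal boundaries have $|dt/ds|=o(1)$.

(ii) We have $\delta\le CN^{-\eta}$. If the pair has had a transversal cut, then also $w^2\le CN^{-\eta}$.

(iii) After $l$ parallel and $h$ transversal cuts, both variables of the pair have variance $v_l+o(1)$ if $h=0$, and $v_\infty F_1^2\cdots F_h^2+o(1)$ if $h\ge1$.

A new pair starts with $w=2$ and $\delta=0$. In the period considered, the largest variance of a strong variable is at least $d-o(1)$. By (iii) and the gaps in Step 1, the two top scores belong either to one used pair or to two unused strong variables. Both pass the threshold $\alpha$. So the product form is preserved. Also $h$ stays bounded, and all variances stay above a positive constant.

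**Step 3: the covariance in a strip.** A planar set as in (i) has a $t$-range of length at least $c$. It contains a full section of the strip at some fixed $t$, so its area is of order $w$ and $\operatorname{Var}(s)\asymp w^2$. We claim that
$$\operatorname{Cov}(s,t)=\frac{\delta_-+\delta_+}2\operatorname{Var}(t)+\begin{cases}O(w\delta),&h=0,\\O(w^2),&h\ge1.\end{cases}\tag{7.12}$$

Let $s'$ be $s$ minus the midline of the strip, so that the remainder is $\operatorname{Cov}(s',t)$. Let $M(t)$ be the integral of $s'$ over the section at $t$. Then $|M(t)|\le Cw^2$, and $M(t)=0$ if the section is full or empty. Each side of $D$ and each transversal boundary meets the strip over a $t$-interval of length $O(w)$. So $M$ is supported on a set of length $O(w)$. Hence $Es'$ and $E(s't)$ are $O(w^2)$, which proves the second case.

For $h=0$, compare with the strip having the same $b_\pm$ and no tilt. For that strip, $M$ and the section length are even functions of $t$. Tilting changes $M$ by $O(w\delta)$ on a set of length $O(w)$, and changes the section length by $O(\delta)$. Thus $E(s't)=O(w\delta)$ and $Et=O(\delta/w)$. This proves the first case.

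**Step 4: signs and tilts.** Let $g_s$ and $g_t$ be the sample covariances of $s$ and $t$ with $Y$. By the product form, (7.3) and (7.4),
$$g_s=\operatorname{Var}(s)+O(w\Lambda/\sqrt N),\qquad g_t=\operatorname{Cov}(s,t)+O(\Lambda/\sqrt N).$$
The covariances of $x$ and $y$ with $Y$ are $(g_s\pm g_t)/2$. A transversal cut therefore requires $|g_s|\le|g_t|$. By (7.12), (ii) and $\eta<1/2$,
$$w^2\le CN^{-\eta}\quad\text{at the first transversal cut of a pair.}\tag{7.13}$$
At a parallel cut below the root, $|g_s|$ is the sum of the two absolute covariances. By (7.6) it is at least $cK^{-3}N^{-1/2}$. Hence
$$w\ge K^{-2}N^{-1/4}\quad\text{at every parallel cut.}\tag{7.14}$$

Next, $\operatorname{Var}(x)-\operatorname{Var}(y)=\operatorname{Cov}(s,t)$ and $\operatorname{Var}(x)+\operatorname{Var}(y)=(\operatorname{Var}(s)+\operatorname{Var}(t))/2$. A parallel cut is therefore a line $s=b+\delta_*t$, and a transversal cut is a line $t=b+\delta_*s$, where
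$$\delta_*=-\frac{2\operatorname{Cov}(s,t)}{\operatorname{Var}(s)+\operatorname{Var}(t)}+O(N^{-\eta})=-(\delta_-+\delta_+)+O(w\delta+N^{-\eta}).$$
Replacing either $\delta_-$ or $\delta_+$ by $-(\delta_-+\delta_+)$ only permutes the three numbers in the definition of the tilt. So the tilt after a parallel cut is at most
$$(1+Cw)\delta+CN^{-\eta}.\tag{7.15}$$

By (7.14) and $\eta>1/4$, the new line has slope at most $n^{-c}w$. By (7.1) and (7.2), the new width lies between $cw$ and $(1-c)w$. This proves (i).

The widths at successive parallel cuts are summable, and $N^{-\eta}$ grows geometrically along the path. Iterating (7.15) gives $\delta\le CN^{-\eta}$ up to the first transversal cut. This fixes the constant in (7.13), and a second iteration gives the bound afterwards. This proves (ii).

For (iii), the set after any fixed number $l$ of cuts converges to $D_l$, since the volume fractions converge and the tilts vanish. Later strips lie inside it. When $w$ is small, all nonempty sections outside a set of length $O(w)$ have length $w(1+o(1))$. Thus $t$ is within total variation $O(w)+o(1)$ of the uniform law on its range. Letting the fixed $l$ grow proves (iii) for $h=0$, uniformly in $l$.

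By (7.13), a transversal cut occurs only when $w=o(1)$, and hence after a number of parallel cuts tending to infinity. It multiplies the length of the $t$-range by the next $F_h+o(1)$. All later parallel cuts together change that length by $o(1)$. This completes the induction.

**Step 5: proof of (a) and (b).** The *run* of a pair starts when it is selected after having had $l_0$ cuts. It ends just before the first transversal cut of that pair. During the run, its variances stay within $d'+o(1)$ of its $v_\infty$. By the gaps in Step 1, no other variable can overtake them. Runs are therefore uninterrupted.

Suppose a run starts with $N'$ observations and ends with $N''$ observations and width $w$. Its initial width is at least $c$, so $N''\asymp N'w$ by (7.2). By (7.13), $N''\le CN'(N'')^{-\eta/2}$, that is,
$$N''\le C(N')^\rho.$$
The last run can thus start only at a node with at most $Cn^{\rho^{m-1}}$ observations.

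If $\gamma>\rho^{m-1}$, the path ends before then. Some pair still has width at least $c$, so $\operatorname{Var}_Af\ge c$ on the terminal node. This has probability at least $1-\xi-o(1)$. Hence, with probability at least $1-2\xi-o(1)$, such nodes cover half of the cube. This proves (a) for one tree.

For a forest, let $\Pi_b$ be the orthogonal projection onto functions constant on the terminal nodes of tree $b$. By (7.2) and (7.4), $\|\widehat f_b-\Pi_bf\|=o(1)$ uniformly in $b$. The average $\bar f$ of $B$ trees therefore satisfies
$$\langle f-\bar f,f\rangle=\frac1B\sum_{b=1}^B\|f-\Pi_bf\|^2+o(1).$$
The average on the right is bounded and has expectation at least $c$. So $\|\bar f-f\|$ does not tend to zero in probability.

For (b), it remains to treat $\gamma\le\rho^{m-1}$. A regular terminal node has $\bar\epsilon_A^{\,2}\ge K^{-6}n^{-\gamma}$, and (7.7) gives the bound.

**Step 6: proof of (c).** If every pair has a transversal cut, all widths are $o(1)$ by (7.13). Otherwise the induction is valid up to the terminal node. Pair the unused strong variables arbitrarily, with width 2.

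Let $w_m$ be the largest final width. Order the other final widths $w_1,\dots,w_{m-1}$ by the time of the last parallel cut of their pair, with unused pairs first. Put $P_i=nw_1\cdots w_i$ and $P_0=n$. At the last parallel cut of pair $i$, the sample size is at most $CP_i$. So (7.14) gives $w_i\ge cK^{-2}P_i^{-1/4}$, which also holds for unused pairs. Since $P_i=P_{i-1}w_i$,
$$P_i\ge(cK^{-2}P_{i-1})^{4/5}.$$
The terminal sample size is of order $P_{m-1}w_m$ and is below $n^\gamma$. Hence
$$w_m\le n^{\gamma-(4/5)^{m-1}+o(1)}\to0.$$
In both cases the terminal node has $\operatorname{osc}_Af=o(1)$. Since $\xi$ is arbitrary, (7.4) gives (c). ∎

### Proof of Theorem 4.6

Put $r=n^{-1/4}$ and $K=\log^6n$. Call a cut *thin* if $w_A(\beta)\le r$. Call it *aligned* if $\beta$ is within distance $\frac12\min_{j\in\mathcal S}|a_j|$ of $a$ or $-a$.

**Step 1: a thin aligned cut occurs only in a small node.** Suppose such a cut is made at a regular node $A$. Write
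$$u=w_A(a),\qquad G=\sum_{j\in\mathcal S}|\widehat C_A(e_j)|,\qquad R=\max_{j\in\mathcal S}w_A(e_j).$$
All $|\beta_j|$ with $j\in\mathcal S$ are bounded below. So (3.1) and (7.5) give
$$G\le Cr(u+\nu_A).$$
Since $\varphi'\ge c$, the sample covariance of $a^T\mathbf X$ with $f(\mathbf X)$ is at least $c$ times the sample variance of $a^T\mathbf X$. By (7.1), (7.3) and (7.4),
$$G\ge\widehat C_A(a)\ge cu^2-u\nu_A.$$
Together these give $u\le C(r+\nu_A)$, and then $G\le Cr(r+\nu_A)$. Regularity now yields
$$R\le CK^3r\big(r\sqrt{N_A}+\Lambda\big).$$

Because $a$ has at least two nonzero entries, $\beta$ makes an angle bounded away from zero with every coordinate axis. Hence $|A|\le CrR$ and $N_A\le CnrR$. Since $nr^4=1$,
$$R\le CK^3\big(\sqrt{rR}+\Lambda r\big).$$
It follows that $R\le CK^6r$, and so $|A|\le CK^6r^2$.

**Step 2: paths without a thin cut.** We use the padding argument familiar from random partitions of metric spaces (Bartal, 1996). By (7.1), a cut that is not thin passes within distance $r/K$ of $Z$ with conditional probability at most $C/K$. Since $L/K\to0$, with probability tending to one $Z$ is at distance at least $r/K$ from all such cuts on its path and from the boundary of the cube.

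If the path has no thin cut, its terminal node then contains a ball of radius $r/K$. By (7.7), $\mathcal E(Z)\ge cr^2/K^2$.

**Step 3: paths with a thin cut.** The cut at the root is not thin, and with probability tending to one all later nodes of the path are regular. Let $A$ be the terminal node. If $w_A(a)\ge r$, then (7.7) gives $\mathcal E(Z)\ge cr^2$.

Otherwise $|A|\le CK^6r^2$. This follows from Step 1 if the thin cut is aligned. If it is not aligned, $A$ lies in two slabs of width $r$ whose angle is bounded away from zero. Thus $N_A\le CK^6n^{1/2}$, and (7.6) and (7.7) give
$$\mathcal E(Z)\ge cK^{-12}n^{-1/2}.$$

This proves the first assertion. By Markov's inequality, the terminal nodes satisfying the bound cover half of the cube with probability tending to one, which proves the second. ∎

**Lemma 7.1.** *With probability tending to one, (7.2)–(7.4) hold simultaneously for all cells with $N_A\ge qn^\gamma/2$.*

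*Proof.* Intersections of at most $L+1$ half-spaces pick out at most $S_n=\exp(C\log^2n)$ subsets of any $2n$ points. The relative Vapnik–Chervonenkis inequalities (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1) state that, except with probability $8S_ne^{-\Lambda^2/4}$, every set $B$ of this class satisfies
$$\big|N_B-n|B|\big|\le\Lambda\max(N_B,n|B|)^{1/2}.$$
Applying this to $A$ and $A\cap H$ gives (7.2).

By (7.2), the sample and population distribution functions of any linear form on $A$ differ by at most $C\nu_A$. For a form with range at most 2, the same holds for its variances. Apply this to $u^T\mathbf X/w_A(u)\pm v^T\mathbf X/w_A(v)$ and subtract to get (7.3).

Finally, condition on the covariates. For each subset picked out by a cell, project its noise vector onto the span of the constant vector and the $p$ covariate columns. The projection has norm above $\Lambda$ with probability at most $Ce^{-c\Lambda^2}$. A union bound and the Cauchy–Schwarz inequality give (7.4). ∎

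The last lemma allows the same responses to be used at every node. It is uniform over cells and directions, so it holds however the scores depend on the noise.

**Lemma 7.2.** *Let $\log^6n\le K\le n^{\gamma/4}$. With probability tending to one, the data have the following property. For every cell with $N_A\ge n^\gamma$ and every direction, the probability over $U$ that either daughter fails to be $K$-regular is at most $C/\sqrt K$.*

*Proof.* Condition on covariates satisfying (7.2). Write $N=N_A$, $b=\lceil N/K\rceil$ and $w=w_A(e_j)$. By (7.1) and (7.2), for any $z$ at most $b/2$ observations in $A$ have $|X^{(j)}-z|\le w/(8pK)$. So any $b$ observations in $A$ satisfy
$$\sum_i(X_i^{(j)}-z)^2\ge cNw^2/K^3\quad\text{for all }z.\tag{7.16}$$

Order the observations in $A$ by their projections, breaking ties by index. The order is determined by the position of the direction in an arrangement of fewer than $n^2$ hyperplanes. Hence at most $\exp(C\log^2n)$ ordered subsets arise. Fix one of them and an index $j$. Replace $w$ by its supremum over the cells giving that subset; (7.16) remains true.

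Let $\bar X_l$ be the mean of the first $l$ values of $X^{(j)}$, and put
$$T_l=\sum_{i\le l}(X_i^{(j)}-\bar X_l)Y_i.$$
Call $l\ge b$ *bad* if $|T_l|\le w\sqrt N/K^3$. Given $\epsilon_1,\dots,\epsilon_{l-b}$, the variable $T_l$ is Gaussian with variance at least $cNw^2/K^3$, by (7.16). So $l$ is bad with conditional probability at most $CK^{-3/2}$.

A residue class modulo $b$ contains at most $K$ indices between $b$ and $N$. By successive conditioning, the probability that at least $\lceil\sqrt K\rceil$ of them are bad is at most
$$(K\cdot CK^{-3/2})^{\lceil\sqrt K\rceil}\le e^{-\sqrt K}\le e^{-\log^3n}.$$
The same argument applies to $\sum_{i\le l}\epsilon_i$ with threshold $\sqrt N/K^3$, and to the reversed order.

By a union bound, with probability tending to one every ordered subset has at most $Cb\sqrt K\le CN/\sqrt K$ cut positions that are bad in any of these senses. Each daughter has at least $b$ observations, so it can violate (7.6) only at a bad position. Each position is chosen with probability at most $C/N$. ∎
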